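# ON THE COOPERATION GAIN OF DISTRIBUTED LEARNERS WITH INEXACT COMBINATION WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion learning over $N$ nodes lowers the excess-risk $N$-fold when the combination matrix is doubly-stochastic. We ask how much of this gain can be guaranteed when every link weight carries an unknown relative error of size $\epsilon$. Symmetric weights are limited to roughly the number of nodes within $1/\epsilon$ hops, so on a grid their guaranteed gain stays bounded as $N$ grows. We show that for the best weights only cut nodes count, rather than hops. In particular, every biconnected network has a doubly-stochastic matrix, computable in polynomial time, that keeps a gain of $N^{1-O(\epsilon)}$ under all errors and $N^{1-O(\epsilon^2)}$ under independent errors. Its perturbed Perron vector is uniform within a factor $N^{O(\epsilon)}$. The last two exponents are of optimal order.

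*Index Terms*— diffusion adaptation, excess-risk, combination weights, Perron vector, ear decomposition.

## 1. INTRODUCTION

We consider $N\ge2$ learners on a connected undirected network. They sample from one distribution and minimize a common strongly convex risk $J(w)$ by the strategy of Towfic, Chen, and Sayed [1]:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\frac{\mu}{i}\widehat{\nabla}J(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_{\ell}a_{\ell k}\boldsymbol\psi_{\ell,i}\quad\text{[diffusion]}\tag{1}$$

We call $A=[a_{\ell k}]$ *admissible* if it is left-stochastic and primitive, has a positive diagonal, and uses only links of the network. Its Perron vector $r$ satisfies $Ar=r$ and $\mathbb 1^{\mathsf T}r=1$.

Let $\lambda_{\min}$ be the smallest eigenvalue of the Hessian at the optimizer, and let $2\mu\lambda_{\min}>1$. Under the smoothness and noise conditions in Assumptions 1–2 of [2], Theorem 2 of that work shows that every node satisfies

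$$\mathrm{ER}_k(i)\sim \frac{c_J}{i}\,\|r\|^2\qquad(i\to\infty)\quad\text{[excess-risk]}\tag{2}$$

where $c_J$ does not depend on the network. The gain over a non-cooperative learner is therefore $1/\|r\|^2$. It equals $N$ for every doubly-stochastic matrix, such as the Metropolis matrix used in [1].

Each node can ensure that its own column of $A$ adds up to one. The row sums, however, depend on several nodes, and any direction-dependent miscalibration of the links disturbs them. Expression (2) does not distinguish between doubly-stochastic matrices, yet they may react very differently to such errors. Our question is this: *on a given network, how much gain can be guaranteed with inexact weights, and which weights guarantee it?*

We have not found this design question in the literature. Perturbation theory treats a given matrix. O'Cinneide [3] showed that relative errors $\epsilon$ change the entries of $r$ by a relative amount $O(N\epsilon)$, and [4] gives sharp bounds in terms of hitting probabilities. Other bounds scale with the mixing time [5], which is at least half the diameter. Localized perturbations are studied in [6, 7]. Azar et al. [8] raised stationary probabilities by biasing a walk according to distance, an idea we reuse in Theorem 1. The effect of non-doubly-stochastic weights on learning is analyzed in [9], and [10] compensates for it by estimating $r$ with additional variables.

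We leave (1) unchanged and choose only $A$. A shortest-path tree gives a sensitivity of the order of the diameter, and no symmetric matrix does better. Our weights reduce it to $O(\log N)$ on every biconnected network.

## 2. ERROR MODEL AND COMBINATION RULE

We view each $a_{\ell k}>0$ with $\ell\ne k$ as the weight $a_e$ of an arc $e=(k\to\ell)$.

**Assumption 1.** *The implemented weight of arc $e$ is $g_ea_e$, where $g_e\in[e^{-\epsilon},1]$ is unknown and constant in time. The diagonal completes each column sum to one.* ■

The implemented matrix is admissible, so (2) holds with its Perron vector $r(g)$. Define

$$G_\epsilon(A)\triangleq\min_g\frac1{\|r(g)\|^2}\quad\text{[guaranteed gain]},\qquad \Gamma_\epsilon(A)\triangleq\max_{g,k,\ell}\ln\frac{r_k(g)}{r_\ell(g)}\quad\text{[imbalance]}$$

The vector $r(g)$ is the unique probability vector for which the flows

$$q_e\triangleq r_k(g)\,g_ea_e,\qquad e=(k\to\ell)\tag{3}$$

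form a *circulation*, meaning that inflow equals outflow at every node. This defines $r(g)$ for all positive $g$. A common factor in $g$ has no effect, so Assumption 1 also covers two-sided errors.

By the Markov chain tree theorem [11], $r_v(g)$ is proportional to the sum, over spanning trees directed toward $v$, of the products of their arc weights. Write $r(U)=\sum_{v\in U}r_v$. As a function of a single $g_e$, any ratio of such sums has the form

$$\frac{r(U)}{r(W)}=\frac{c_1+c_2g_e}{c_3+c_4g_e},\qquad c_1,\dots,c_4\ge0.\tag{4}$$

A *cut node* is one whose removal disconnects the network. A *block* is a maximal connected subgraph with no cut node of its own. A circulation is a sum of directed cycles, so its restriction to any block is again a circulation.

We use two distances. The first is the hop distance $d_H$, with diameter $D$. The second, $d_B(k,\ell)$, counts the blocks traversed by a simple path from $k$ to $\ell$, and its maximum is denoted by $b$. Thus $b=1$ for a biconnected network. Let $V_H(\varrho)$ and $V_B(\varrho)$ be the largest numbers of nodes in a ball of radius $\varrho$ for the two distances.

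Fix a root $o$. The *base* $s_B$ of a block $B$ is its node nearest to $o$. The *mass* $m(v)$ is the number of nodes, including $v$, all of whose paths to $o$ contain $v$. The mass of a set is the sum of the masses of its nodes.

We divide each block recursively into connected *regions*:

- The region of depth one is $B\setminus\{s_B\}$, and its parent ear is $\{s_B\}$.
- In each region $C$ we choose an *ear*. This is a path in $C$, possibly a single node, whose first node is adjacent to the parent ear and whose last node is adjacent to $B\setminus C$.
- The components left after removing the ear from $C$ are the *children* of $C$. They are one level deeper.

**Lemma 1.** *The ears can be chosen in polynomial time so that each $v\in B\setminus\{s_B\}$ lies on the ear of a region of depth at most*

$$2+2\log_2\frac{m(B\setminus\{s_B\})}{m(v)}.\tag{5}$$

*Proof.* See Appendix A. ■

---

**Algorithm 1 (Ear Rule)**

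Choose a root, a parameter $\alpha\in(0,1/2]$, and ears as in Lemma 1.

1. For each region $C$, of depth $h$, draw one *entry arc* from the parent ear to the first node of the ear of $C$. Give it the weight
$$a_C=(1-\alpha)^{h-1}\,\frac{m(C)}{6N}.\tag{6}$$
2. From each node $v$ on the ear of $C$, draw a *forward arc* $f(v)$ to the next node. From the last node, draw it to a neighbor in $B\setminus C$.
3. Give the forward arcs the unique weights that turn the weights in each block into a circulation.
4. Give all other arcs weight zero, and complete the columns on the diagonal.

---

## 3. LIMITS ON THE GUARANTEED GAIN

We first identify two obstructions. Call $A$ *reversible* if $r_ka_{\ell k}=r_\ell a_{k\ell}$ for all $k,\ell$. Symmetric matrices are reversible, as is uniform averaging over neighborhoods.

**Theorem 1 (Obstructions).** *Every admissible $A$ satisfies*

$$\Gamma_\epsilon(A)\ge\epsilon b,\qquad G_\epsilon(A)\le\min\Big\{4V_B\Big(\frac{\ln N}{\epsilon}\Big),\ \max_o\Big(\sum_ve^{-\epsilon d_B(o,v)}\Big)^2\Big\}.\tag{7}$$

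*If $A$ is reversible, the same bounds hold with $D,V_H,d_H$ in place of $b,V_B,d_B$.*

*Proof.* Let $d$ be the relevant distance and let $o$ be any node. Set $g_e=e^{-\epsilon}$ on arcs along which $d(o,\cdot)$ increases, and $g_e=1$ elsewhere. We claim that

$$r_v(g)\propto r_v\,e^{-\epsilon d(o,v)}.\tag{8}$$

For $d=d_B$, this choice multiplies all flows in a block by one common factor. For $d=d_H$, it multiplies the two flows on a link by one common factor, and these flows are equal when $A$ is reversible. In both cases the result is a circulation, which proves (8).

Take two nodes at maximal distance and let $o$ be the one with the larger entry of $r$. Then (8) gives the bound on $\Gamma_\epsilon$.

Next let $o$ maximize $r_o$. Then $r_v(g)\le r_o(g)e^{-\epsilon d(o,v)}$. Summing over $v$ and using $\|r(g)\|\ge r_o(g)$ gives the second bound on the gain. Moreover, the nodes beyond distance $\epsilon^{-1}\ln N$ have total Perron weight at most $r_o(g)$. The ball of that radius therefore has weight at least $1/2$, and the Cauchy–Schwarz inequality gives the first bound. ■

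Suppose the balls of the network grow at most polynomially with the radius, as in rings and grids. Then the sum $\sum_v e^{-\epsilon d_H(o,v)}$ is bounded independently of $N$. For fixed $\epsilon$, so is the gain guaranteed by the Metropolis rule or any other reversible rule.

## 4. PERFORMANCE OF THE EAR RULE

### 4.1. Gain under Weight Errors

The next result shows that, apart from a logarithmic term, cut nodes are the only obstruction.

**Theorem 2 (Robust Weights).** *Algorithm 1 produces an admissible doubly-stochastic matrix $A$. Let*

$$\kappa\triangleq\frac{8(b+\log_2N)}{\alpha^2},\qquad 0<\epsilon\le\frac{\alpha^3}{8}.$$

*Then*

$$\Gamma_\epsilon(A)\le2\kappa\epsilon,\qquad G_\epsilon(A)\ge\frac{N}{\cosh^2(\kappa\epsilon)}.\tag{9}$$

*If the $g_e$ are independent and have a common mean, then*

$$\mathbb E\|r(g)\|^2\le\frac{e^{25\kappa\epsilon^2}}{N}.\tag{10}$$

*Furthermore, $\|A-\frac1N\mathbb 1\mathbb 1^{\mathsf T}\|^2\le1-1/T$, where $T=24\alpha^{-1}N^{2+4\alpha}(1+\ln N)$.*

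*Proof.* See Appendix B. ■

The matrix does not depend on $\epsilon$. On a biconnected network with $\alpha=1/2$, every node keeps a gain of $(1-o(1))N$ whenever $\epsilon\log N\to0$. For independent errors, $\epsilon^2\log N\to0$ suffices.

For $N\geq4$, the choice $\alpha=1/\log_2N$ keeps $\kappa$ polylogarithmic on these networks and gives $T=O(N^2\log^2N)$. This is close to the worst-case $O(N^2)$ bound for the lazy Metropolis rule [12].

**Corollary 1.** *For every connected network and $\epsilon\le1/(64\log_2N)$,*

$$\frac25\,V_B\Big(\frac1{64\epsilon}\Big)\le\sup_AG_\epsilon(A)\le4\,V_B\Big(\frac{\ln N}{\epsilon}\Big).\tag{11}$$

*If the supremum is restricted to reversible matrices, (11) holds with $V_H$ in place of $V_B$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bound, take $\alpha=1/2$ and root Algorithm 1 at the center of a largest ball of radius $1/(64\epsilon)$. By (18) in Appendix B, $|\ln(r_v(g)/r_o(g))|\le1$ on this ball. In the reversible case, symmetric weights on a shortest-path tree give the same bound, since each link contributes at most $\epsilon$.

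Now multiply the weights of all arcs with tail in the ball by $\tau$. This preserves reversibility and multiplies the unnormalized Perron entries on the ball by $1/\tau$. As $\tau\to0$, the weight outside the ball vanishes uniformly in $g$. Apply (19) on the ball and use $\cosh^21<5/2$. ■

**Table 1.** Performance of the best weights for $\epsilon\le1/64$.

| | Reversible weights | All weights |
|---|---|---|
| Imbalance, any network | between $\epsilon D$ and $2\epsilon D$ | between $\epsilon b$ and $64\epsilon(b+\log_2N)$ |
| Guaranteed gain, biconnected network of polynomial growth | bounded in $N$ | at least $N^{1-O(\epsilon)}$ |

### 4.2. Necessity of the Logarithmic Term

A directed cycle through all nodes has imbalance $\epsilon$, so one might hope to remove the logarithm from Theorem 2. The following networks show that this is impossible.

Let $H_0$ be one node, which serves as both of its terminals. To form $H_n$, take three copies of $H_{n-1}$ and two new terminals $s,t$. Join $s$ to the first terminal of each copy and $t$ to the second. For $n\ge1$, this network is planar and biconnected, has degree at most four, and has $N=2\cdot3^n-1$ nodes.

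**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For $n\geq1$, $0<\epsilon\le1$, and every admissible $A$ on $H_n$,*

$$\Gamma_\epsilon(A)\ge\frac{\epsilon n}{2},\qquad \mathbb E\|r(g)\|^2\ge\frac{e^{c\epsilon^2(n-4)}}{N},\tag{12}$$

*where the $g_e$ in the expectation are independent and uniform on $\{e^{-\epsilon},1\}$.*

*Proof.* See Appendix C. ■

For $\epsilon\le1/64$, Theorems 2 and 3 therefore determine what the best weights achieve on the worst biconnected networks. The imbalance is $\Theta(\epsilon\log N)$. Under these independent errors, the mean excess-risk constant in (2) is $N^{\Theta(\epsilon^2)}$ times the centralized one.

## 5. EXAMPLE

Consider a ring with $N=10^4$ and $\epsilon=0.1$. For any symmetric matrix, the errors in (8) reduce the gain to approximately $\coth^2(\epsilon/2)/\coth\epsilon$, which is below $40$.

Suppose instead that each node gives weight $1/2$ to itself and $1/2$ to its clockwise neighbor. Then $r_k(g)$ is inversely proportional to the factor $g_e$ on the arc leaving $k$. By (19), the gain is at least $N/\cosh^2(\epsilon/2)>9970$ for all errors. Both matrices have gain exactly $N$ in the absence of errors.

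If one link is removed, the ring becomes a line and $d_B=d_H$. By (7), no weights can then guarantee more than $\coth^2(\epsilon/2)<401$.

## 6. CONCLUSION

Doubly-stochastic matrices have the same asymptotic excess-risk when implemented exactly, but differ greatly under weight errors. The sensitivity of the best reversible weights is set by the diameter. That of the best general weights is set by the number of blocks along a path, up to an additive logarithmic term that cannot be removed.

One gap remains. Under worst-case errors on the worst biconnected networks, we place the exponent of the loss in gain only between the orders $\epsilon^2$ and $\epsilon$. The results also assume that the errors are fixed in time and that the topology is known when the weights are chosen.

## 7. REFERENCES

[1] Z. J. Towfic, J. Chen, and A. H. Sayed, "On the generalization ability of distributed online learners," in *Proc. IEEE MLSP*, 2012.

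[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Trans. Information Theory*, vol. 62, 2016. Also arXiv:1302.1157.

[3] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numerische Mathematik*, vol. 65, 1993.

[4] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Analysis and Applications*, vol. 36, 2015.

[5] A. Yu. Mitrophanov, "Sensitivity and convergence of uniformly ergodic Markov chains," *J. Applied Probability*, vol. 42, 2005.

[6] G. Como and F. Fagnani, "Robustness of large-scale stochastic matrices to localized perturbations," arXiv:1309.0158.

[7] F. Fagnani and J.-C. Delvenne, "The robustness of democratic consensus," arXiv:1502.04264.

[8] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, 1996.

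[9] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956.

[10] L. Liang, X. Chen, G. Luo, and K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," arXiv:2506.04600.

[11] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statistics & Probability Letters*, vol. 8, 1989.

[12] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186.

[13] M.-Y. Kao, "All graphs have cycle separators and planar directed depth-first search is in DNC," in *Proc. Aegean Workshop on Computing*, 1988.

[14] F. Harary, *Graph Theory*, Addison-Wesley, 1969.

## A. PROOF OF LEMMA 1

Let $C$ be a region. A region with one node is its own ear, so assume $|C|\ge2$. Call a subset of $C$ *heavy* if its mass exceeds $m(C)/2$.

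We first find a node or a cycle $Z\subseteq C$ whose removal leaves no heavy component. This is the undirected case of Kao's cycle separator theorem [13], and we include the argument.

Start a path at any node. While a heavy component remains, it is adjacent to the last node, so we can extend the path into it. Once none remains, delete end nodes for as long as no heavy component reappears. Call the result $v_1,\dots,v_p$. If $p=1$, we are done.

Otherwise, restoring $v_1$ creates a heavy component containing $v_1$, and restoring $v_p$ instead creates one containing $v_p$. These two heavy sets meet at a node off the path. Some component of the complement of the path is therefore adjacent to both ends. Closing the path through that component gives the cycle $Z$.

Next, merge $B\setminus C$ into one node $x$. The resulting graph is biconnected, because $C$ is connected and $B$ has no cut node. Choose $w\in C$ adjacent to the parent ear. In a biconnected graph, any edge and any node lie on a common cycle [14, Theorem 3.3]. Applying this to the edge $xw$ and a node of $Z$ gives an ear of $C$ that meets $Z$. Replace the part between its first and last visits to $Z$ by a segment of $Z$.

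The rest of $Z$, if nonempty, is a path with both ends adjacent to this ear. It lies in a single child, and we use it as the ear of that child. All other children of $C$, and all children of that child, avoid $Z$. They therefore have mass at most $m(C)/2$, and we repeat the construction on each of them.

Each repetition uses at most two levels and halves the mass, which gives (5). All steps reduce to graph searches and to finding two disjoint paths, so they take polynomial time. ■

## B. PROOF OF THEOREM 2

**The matrix.** Fix a block $B$. A node of $B\setminus C$ adjacent to a region $C$ is either $s_B$ or lies on the ear of an ancestor of $C$. This has two consequences. First, the forward arcs form a tree directed toward $s_B$, so step 3 of Algorithm 1 has a unique solution. Second, *the entry arc of $C$ is the only arc of $B$ that enters $C$.*

By (6),

$$\sum_{C'\text{ child of }C}a_{C'}\le(1-\alpha)a_C.\tag{13}$$

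We show that the forward weights are positive by induction from the deepest regions. Let $v$ be on the ear of $C$, and let $S$ be the initial segment of the ear ending at $v$. The set $S$ receives $a_C$, together with part of the outflow of the children, which totals at most $(1-\alpha)a_C$. The arcs leaving $S$ are $f(v)$ and some entry arcs of children. Hence

$$a_{f(v)}\ge\alpha a_C,\tag{14}$$

and the total weight leaving $v$ within $B$ is at most $2a_C\le1/3$.

Blocks with base $v$ add at most $1/6$, so $a_{vv}\ge1/2$. The weights form a circulation with connected support. Thus $A$ is admissible and doubly-stochastic.

**Sensitivity.** Put $\beta=\alpha/2$, and write $q_C$ for the flow (3) on the entry arc of $C$. Suppose that at some $g$,

$$\sum_{C'\text{ child of }C}q_{C'}\le(1-\beta)q_C\qquad\text{for every region }C.\tag{15}$$

Move the vector $(\ln g_e)$ in a direction whose entries lie in $[0,1]$. Let $y_e$ be the derivative of $\ln q_e$, and write $y_C$ for its value on the entry arc of $C$. By (3), arcs with the same tail satisfy $|y_e-y_{e'}|\le1$.

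Consider the walk on $B$ that chooses outgoing arcs in proportion to $q_e$. Since $q$ is a circulation on $B$, the long-run frequency of arc $e$ is proportional to $q_e$. Fix $v$ on the ear of $C$, and let $w$ be the first node of that ear. Let $u(x)$ be the probability that the walk from $x$ visits $v$ before leaving $C$, with $u(v)=1$ and $u=0$ outside $C$.

Every excursion into $C$ begins at $w$. By (15), it makes on average at most $1-\beta$ entries into children. With probability at least $\beta$ it makes none, and then it traverses the whole ear. Therefore $u(w)\ge\beta$.

For $e=(x\to x')$, write $\nabla_eu=u(x')-u(x)$. Both $q$ and its derivative $(q_ey_e)$ are balanced at every node of $B$, so

$$\sum_{e\in B}q_e\nabla_eu=0,\qquad \sum_{e\in B}q_e(y_e-y_C)\nabla_eu=0.$$

For each $x\in C\setminus\{v\}$, the terms $q_e\nabla_eu$ with tail $x$ add up to zero. Among arcs with tail outside $C$, only the entry arc contributes. The first identity thus shows that the terms with tail $v$ add up to $-q_Cu(w)$.

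In the second identity, write $y_e-y_C=(y_{f(x)}-y_C)+(y_e-y_{f(x)})$ for each arc with tail $x\in C$. This gives

$$q_C\,u(w)\,(y_{f(v)}-y_C)=\sum_{x\in C}\ \sum_{e\in B\text{ with tail }x}q_e\,(y_e-y_{f(x)})\,\nabla_eu.$$

Only entry arcs of proper descendants of $C$ contribute on the right. By (15), their total flow is at most $q_C(1-\beta)/\beta$. Consequently, for every $v$ on the ear and every child $C'$,

$$|y_{f(v)}-y_C|\le\frac{1-\beta}{\beta^2},\qquad |y_{C'}-y_C|\le\frac{1-\beta}{\beta^2}+1\le\frac1{\beta^2}.\tag{16}$$

Let $v$ lie on an ear of depth $h$, and let $C_1$ be the region of depth one in its block. The derivative of $\ln(r_v/r_{s_B})$ differs from $y_{f(v)}-y_{C_1}$ by at most one. By (16), its modulus is at most $h/\beta^2$.

We add these bounds over the blocks from $o$ to $v$. Since $m(B\setminus\{s_B\})\le m(s_B)$, the logarithms in (5) telescope, and

$$\Big|\Big(\ln\frac{r_v}{r_o}\Big)'\Big|\le\frac{8\,(d_B(o,v)+\log_2N)}{\alpha^2}\le\kappa.\tag{17}$$

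**Worst-case errors.** Given $g$ as in Assumption 1, follow the path $(g_e^{\,t})$ for $0\le t\le1$. As long as (15) holds, (16) shows that each ratio $q_{C'}/q_C$ has grown by a factor of at most $e^{\epsilon/\beta^2}\le e^{\beta}$. Also,

$$(1-\alpha)e^{\beta}\le(1-\beta)^2e^\beta<1-\beta.$$

In view of (13), equality can never be reached in (15). By continuity, (15) and (17) hold for every allowed $g$. Integrating (17) from the uniform vector at $t=0$ gives

$$\Big|\ln\frac{r_v(g)}{r_o(g)}\Big|\le\frac{8\epsilon\,(d_B(o,v)+\log_2N)}{\alpha^2}.\tag{18}$$

Finally, numbers $X_v\in[e^{-\Lambda},e^{\Lambda}]$ satisfy $X_v^2\le2X_v\cosh\Lambda-1$. Denoting averages by a bar, we obtain the Kantorovich inequality

$$\overline{X^2}\le2\overline X\cosh\Lambda-1\le(\overline X)^2\cosh^2\Lambda.\tag{19}$$

Taking $X_v=r_v(g)/r_o(g)$ and $\Lambda=\kappa\epsilon$ proves (9).

**Independent errors.** Fix $k,\ell$ and let $F=(r_k/r_\ell)^2$. Apply (17) separately to the arcs with positive and with negative partial derivative. This gives $\sum_e|\partial\ln F/\partial\ln g_e|\le8\kappa$, and hence

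$$\sum_e\Big|\frac{\partial F}{\partial g_e}\Big|\le8\kappa e^\epsilon F.$$

By (4), $\partial F/\partial g_e$ is a constant multiple of $(c_1+c_2g_e)/(c_3+c_4g_e)^3$. As $g_e$ ranges over $[e^{-\epsilon},1]$, it keeps its sign and varies by a factor of at most $e^{3\epsilon}$.

Let $\bar g$ be the common mean, and evaluate $F$ and its derivatives at $\bar g\mathbb 1+t(g-\bar g\mathbb 1)$. The variable $g_e-\bar g$ is centered, bounded by $\epsilon$, and independent of the other errors. Conditioning on those errors gives

$$\Big|\mathbb E\Big[(g_e-\bar g)\frac{\partial F}{\partial g_e}\Big]\Big|\le\epsilon(e^{3\epsilon}-1)\,\mathbb E\Big|\frac{\partial F}{\partial g_e}\Big|.$$

Summing over $e$ and using $\epsilon\le1/64$,

$$\frac{d}{dt}\mathbb EF\le8\kappa\epsilon e^\epsilon(e^{3\epsilon}-1)\,\mathbb EF\le25\kappa\epsilon^2\,\mathbb EF.$$

Since $F=1$ at $t=0$, we get $\mathbb E(r_k/r_\ell)^2\le e^{25\kappa\epsilon^2}$ at $t=1$. Jensen's inequality gives $N\|r\|^2\le N^{-2}\sum_{k,\ell}(r_k/r_\ell)^2$, which proves (10).

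**Mixing.** By (5), (6), (14), and $1-\alpha\ge2^{-2\alpha}$, a forward arc from the ear of $C$ has weight at least $\alpha\,m(C)/(12N^{1+4\alpha})$.

Follow the forward arcs from any node to $o$. If the $j$-th node is on the ear of $C$, then all of the first $j$ nodes are counted in $m(C)$. The reciprocal weights along the path therefore add up to at most

$$R=12\alpha^{-1}N^{1+4\alpha}(1+\ln N).$$

For $x\perp\mathbb 1$, the Cauchy–Schwarz inequality yields

$$\|x\|^2\le\sum_v(x_v-x_o)^2\le NR\sum_ea_e(\nabla_ex)^2=2NR\;x^{\mathsf T}(I-A)x.$$

The matrix $2A-I$ is doubly-stochastic, so $\|(2A-I)x\|\le\|x\|$. Expanding this inequality gives $\|Ax\|^2\le x^{\mathsf T}Ax$. The claim follows with $T=2NR$. ■

## C. PROOF OF THEOREM 3

We call the copies of $H_j$ in the construction *cells*. The whole network is the cell of generation $0$, and the cells of generation $n$ are single nodes.

**A local perturbation.** Let $C$ be a cell with terminals $s,t$ and subcells $C_1,C_2,C_3$. Let $I_j$ be the net flow from $s$ into $C_j$. It equals the net flow from $C_j$ into $t$. Two homogeneous equations in three unknowns have a nonzero solution, so we can choose $z\in\mathbb R^3$ with

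$$\sum_jz_jI_j=0,\qquad\sum_jz_j\,r(C_j)=0,\qquad\max_j|z_j|=1.$$

For $|\tau|<1$, multiply the weights of the arcs from $s$ and $t$ into $C_j$ by $1+\tau z_j$. The Perron vector is then multiplied by $1+\tau z_j$ on $C_j$ and is unchanged elsewhere. Indeed, this change scales all flows incident to $C_j$ by that factor. The first equation preserves balance at $s$ and $t$, and the second preserves $r(C)$. Fix a subcell $C_*$ for which $|z_j|=1$.

**Imbalance.** Start at $H_n$ and pass repeatedly from $C$ to $C_*$, ending at a node $v$. In each of the $n$ cells visited before $v$, apply the perturbation with $\tau=\pm\delta$, where $\delta=\tanh(\epsilon/2)$.

These perturbations affect different arcs. Each scales the flows and Perron entries inside a subcell by a common factor, so the later vectors $z$ remain valid. After all factors are divided by $1+\delta$, they lie in $[e^{-\epsilon},1]$.

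By choosing the signs, we can multiply $r_v$ by either $(1+\delta)^n$ or $(1-\delta)^n$, while the entries at the outermost terminals stay fixed. These two factors have ratio $e^{\epsilon n}$. One of the two choices therefore has imbalance at least $\epsilon n/2$.

**Independent errors.** Let $K=\sum_vr_v\ln(Nr_v)$, where $r=r(g)$. For a cell $C$ of generation less than $n$, let $\pi_C$ be the conditional distribution of $r$ on the five parts $\{s\},\{t\},C_1,C_2,C_3$. Let $\nu_C$ be the same for the uniform vector, and note that $\nu_C(C_j)\ge1/5$. The chain rule for relative entropy gives

$$K=\sum_Cr(C)\,\mathrm{KL}(\pi_C\,\|\,\nu_C).\tag{20}$$

Fix $C$. Condition on all errors except those on the at most six arcs from its terminals into its subcells. Each remaining configuration has probability at least $1/64$.

Apply the local perturbation at the configuration where these factors all equal one. The derivative of $\ln\pi_C(C_*)$ in $\tau$ has modulus one. Hence some arc $e$ among them satisfies

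$$\Big|\frac{\partial\ln\pi_C(C_*)}{\partial\ln g_e}\Big|\ge\frac16.$$

By (4), this derivative is a constant multiple of $g_e/[(c_1+c_2g_e)(c_3+c_4g_e)]$. As $g_e$ decreases to $e^{-\epsilon}$, it keeps its sign and has modulus at least $e^{-\epsilon}/6$. The values of $\ln\pi_C(C_*)$ at these two configurations thus differ by at least $\epsilon e^{-\epsilon}/6$.

At one of them, $|\pi_C(C_*)-\nu_C(C_*)|$ is at least an absolute constant times $\epsilon$. By Pinsker's inequality, $\mathrm{KL}(\pi_C\|\nu_C)$ is then at least an absolute constant times $\epsilon^2$. By (4), $r(C)$ varies by a factor of at most $e^{6\epsilon}$ over all the configurations. Averaging and summing in (20), we obtain an absolute constant $c_0\in(0,1]$ such that

$$\mathbb EK\ge c_0\epsilon^2\,\mathbb EM,\qquad M\triangleq\sum_Cr(C).\tag{21}$$

Let $j=\lfloor n/2\rfloor$, and let $U$ be the set of $3^j-1$ nodes outside the cells of generation $j$. If $r(U)\le1/2$, each of the generations $0,\dots,j$ contributes at least $1/2$ to $M$, so $M\ge n/4$. Otherwise, grouping the nodes into $U$ and its complement gives

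$$K\ge r(U)\ln\frac N{|U|}-\ln2\ge\frac n4-1.$$

In both cases $K+M\ge n/4-1$. Together with (21) and $K\geq0$, this gives $\mathbb EK\ge c_0\epsilon^2(n-4)/8$. Two applications of Jensen's inequality now yield

$$N\,\mathbb E\|r\|^2\ge\mathbb Ee^K\ge e^{\mathbb EK},$$

which proves (12). ■
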